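\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{framed}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\core}{core}
\DeclareMathOperator{\dist}{dist}

\title{Bandit Convex Optimization:\\ $\sqrt{T}$ Regret on Every Set Without Large Holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandit convex optimization when the losses are convex but the set of actions is not, and prove a dichotomy that covers every closed set $S\subseteq\R^d$. Suppose that the empty convex polytopes spanned by $S$ have a bounded number of vertices, or equivalently that $S$ has a finite Helly number $h$. Then the minimax regret on $S$ is $O(\sqrt{T}\log T)$, uniformly over all compact convex constraints. For every other closed set, the worst case over constraints is exactly $T$. In a fixed dimension our constant is $2^{O(h\log h)}$, and we show that $2^{\Omega(h)}$ is unavoidable already in $\R^3$. The upper bound is non-constructive and goes through a Bayesian version of the game. Its main ingredient is a geometric statement: on a set of finite Helly number, the positivity of a convex function can be certified by a bounded number of its values, each known only up to a constant relative error.
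\end{abstract}

\section{Introduction}

Bandit convex optimization is a repeated game between a randomized player and an adversary. Fix a nonempty compact set of actions $\X\subset\R^d$, and let $\K$ be its convex hull. The adversary commits in advance to convex functions $f_1,\dots,f_T:\K\to[0,1]$. In round $t$ the player picks a point $X_t\in\X$, pays $f_t(X_t)$, and learns only this number. Her \emph{regret} is
\[
\E\Big[\sum_{t=1}^T f_t(X_t)\Big]-\inf_{x\in\X}\sum_{t=1}^T f_t(x).
\]The \emph{minimax regret} $R_T(\X)$ is the infimum, over her strategies, of the worst-case regret.

Much is known when $\X$ is convex. The first algorithms had regret polynomially larger than $\sqrt T$ \citep{Kle04,FKM05}. \citet{BDKP15} obtained $O(\sqrt T\log T)$ on an interval, by combining minimax duality with a ``local-to-global'' property of convex functions. The rate $\widetilde O(\sqrt T)$ was then extended to all convex bodies \citep{BE16,HL16} and attained in polynomial time \citep{BEL17}. The dependence on the dimension has since come down to $d^{5/2}$ \citep{Lat20} and to $d^{3/2}$ \citep{BJLR26}. On the interval the exact order is $\sqrt{T\log T}$, a result of Gao and Gao \citep[see][Section~2.3]{HZ26}.

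Beyond dimension one, these arguments need the actions to form a convex set, because they explore by moving continuously through it. Many action sets are not convex: some coordinates are integers, some regions are forbidden, or the parameters come from a logarithmic grid. With linear losses this is harmless, since a point of $\K$ can be simulated by a random point of $\X$. With convex losses, Jensen's inequality says that the simulation costs something in every round. The obstacle is real. Every assignment of values to $N$ points on a circle extends to a convex function, so these points are just $N$ unrelated arms. Yet for a grid of $N$ points on a line, the regret bound of \citet{BDKP15} grows only logarithmically in $N$. On which action sets does convexity of the losses yield $\sqrt T$ regret?

We answer this question for every closed set $S\subseteq\R^d$. As in integer programming, think of $S$ as specifying the type of the variables, and of a convex set $C$ as specifying the constraints. Define
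\[
R^*_T(S)=\sup\big\{R_T(S\cap C): C\text{ compact and convex},\ S\cap C\neq\emptyset\big\}.
\]
A \emph{hole} of $S$ is a finite subset in convex position whose convex hull contains no other point of $S$. The \emph{Helly number} $h(S)$ is the least $h$ with the following property: every finite family of convex sets with no common point in $S$ has a subfamily of at most $h$ sets with no common point in $S$. A closed set has a finite Helly number exactly when its holes have bounded size (Lemma~\ref{lem:holes}).

\begin{theorem}[main result]\label{thm:main}
There is a universal constant $c$ such that the following holds for every nonempty closed set $S\subseteq\R^d$ and every $T\ge2$.
\begin{enumerate}[label=(\roman*),nosep]
\item If $h=h(S)$ is finite, then $R^*_T(S)\le h^{cd^2h}\,\sqrt T\log T$.
\item If $h(S)$ is infinite, then $R^*_T(S)=T$.
\end{enumerate}
\end{theorem}

Two actions already force regret $\Omega(\sqrt T)$. So, apart from single points, the growth exponent of $R_T^*(S)$ is $1/2$ or $1$, and rates such as $T^{2/3}$ never occur. The substance of the theorem is the rate in part (i). It is the rate that \citet{BDKP15} proved for the interval, and it involves no Lipschitz constant, no diameter and no count of the actions.

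Part (i) applies to every closed subset of the line, where $h\le2$, and to $\R^d$, where $h=d+1$. It applies to $\Z^n\times\R^m$, where $h=2^n(m+1)$ \citep{Doi73,Hof79,AW12}, and to finite unions of polyhedra. It also applies to sets with no convex or additive structure to exploit, such as the logarithmic grid $\{1,2,4,\dots\}^2$ \citep{ABFJN24} and the Sierpi\'nski carpet. (A two-dimensional hole of the carpet is inscribed in one of the removed squares and has at most one vertex on each side.) We are not aware of an earlier regret bound that exploits convexity on these last two sets.

For convex bodies, the constant in Theorem~\ref{thm:main} is far worse than the polynomial ones cited above. In this generality, however, it is nearly optimal.

\begin{theorem}\label{thm:lower}
For every $n\ge2$ there is a compact set $\X\subset\R^3$ with $h(\X)\le20n+1$ such that
$R_T(\X)\ge2^{-8}(3/2)^{n/2}\sqrt T$ for all $T\ge6^n$.
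\end{theorem}

Thus in every fixed dimension $d\ge3$, the best constant in Theorem~\ref{thm:main}(i) lies between $2^{\Omega(h)}$ and $2^{O(h\log h)}$. With full feedback the dependence on $h$ is polynomial (Section~\ref{sec:full}), so the exponential is the price of bandit feedback.

Helly numbers are a standard tool in offline optimization with gradients. They bound the size of optimality certificates \citep{Hof79,BCCWW17} and the number of steps of cutting-plane methods \citep{BO17}. Minimization from function values at lattice points has been studied for a single function and exact answers \citep{VGZC20,LLPW21}. A bandit player has neither gradients nor exact answers. A gradient at a point rules out a half-space. Function values rule out only a cone, which may be arbitrarily thin, and they do so reliably only when the values being compared are well separated.

Our main technical contribution, Lemma~\ref{lem:l2g}, overcomes both difficulties. Let $f$ be convex and bounded below by a positive constant on $\X$. The lemma finds a bounded number of points of $\X$ such that any convex function that is within a factor $1\pm\gamma$ of $f$ at these points is positive at all candidate optima. The number of points and the tolerance $\gamma$ depend only on $h$ and $d$. Their independence from the target accuracy is what produces the exponent $1/2$. We convert the lemma into a regret bound by the route of \citet{BDKP15}: pass to a Bayesian game by duality, and then charge regret to information, following \citet{RV16}. The resulting strategy is not explicit.

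Section~\ref{sec:bayes} sets up the Bayesian game, and Section~\ref{sec:l2g} proves the local-to-global lemma. Section~\ref{sec:algo} describes the Bayesian algorithm and completes the proof of Theorem~\ref{thm:main}(i). The two lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:disc} lists open problems.

\section{From Adversarial to Bayesian Regret on a General Set}\label{sec:bayes}

Until Section~\ref{sec:lower}, $\X$ is a compact set with $h(\X)\le h$. This covers Theorem~\ref{thm:main}(i), because intersecting with a convex set does not increase the Helly number. The case of a single point is trivial. By passing to the affine hull, we may therefore assume that $\X$ affinely spans $\R^d$ with $d\ge1$. The facets of a simplex with vertices in $\X$ then show that $h\ge d+1$.

\subsection{Discretization and Full Feedback}\label{sec:full}

The first task is to replace the best action in hindsight by one of finitely many candidates. A Euclidean net does not suffice. The losses need not be Lipschitz near the boundary of $\K$, and we cannot push an action toward the interior without leaving $\X$. On a circle, in fact, no finite set of candidates suffices.

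\begin{lemma}\label{lem:net}
For every $\delta\in(0,1)$ there is a set $\N\subseteq\X$ with $|\N|\le\big(h(5d^2/\delta)^d\big)^h$ such that every convex $f:\K\to[0,1]$ satisfies $\min_\N f\le\inf_\X f+\delta$.
\end{lemma}

The proof is in Section~\ref{sec:remaining}. From now on, $\N$ is this set for $\delta=1/T$. Applying the lemma to the average loss shows that competing with $\N$ instead of $\X$ changes the regret by at most $1$. In particular, a player who sees the whole of each loss function can run exponential weights on $\N$, with regret $O(\sqrt{dhT\log(hT)})$. The bandit player will compete with $\N$ too, but she will explore in all of $\X$.

\subsection{The Bayesian Game with Bandit Feedback}

It is convenient to let the player discard some information. After paying a loss, she draws a bit whose mean equals that loss, and she remembers only the bit. (Our upper bound therefore also holds when each loss is observed through an unbiased estimate in $[0,1]$.) A \emph{policy} assigns to each history of actions and bits a finitely supported distribution on $\X$. Under a given policy, only finitely many histories can occur.

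Let $\mathcal C$ be the set of convex functions $\K\to[0,1]$, which is compact in the topology of pointwise convergence. A \emph{prior} is a Radon probability measure on $\Omega=\mathcal C^T\times\N$. It describes random losses $F_1,\dots,F_T$ together with a random comparator $X^\star\in\N$, with arbitrary dependence among them. The \emph{Bayesian regret} of a policy is $\E\sum_t\big(F_t(X_t)-F_t(X^\star)\big)$.

\begin{theorem}\label{thm:duality}
If for every prior some policy has Bayesian regret at most $B$, then $R_T(\X)\le B+1$.
\end{theorem}

This is a variant of the duality theorem of \citet{BDKP15}; we prove it in Appendix~\ref{app:duality}. Let $\E_t$ and $\mathbb P_t$ denote expectation and probability given the history before round $t$. For $y\in\N$ and $x\in\K$, put
\begin{equation}\label{eq:posterior}
\alpha_t(y)=\mathbb P_t(X^\star=y),\qquad
\bar f_t(x)=\E_t[F_t(x)],\qquad
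g_{y,t}(x)=\E_t[F_t(x)\mid X^\star=y],
\end{equation}
ignoring those $y$ with $\alpha_t(y)=0$. The functions $\bar f_t$ and $g_{y,t}$ belong to $\mathcal C$. We measure how informative an action $x$ is by
\[
v_t(x)=\sum_{y}\alpha_t(y)\big(g_{y,t}(x)-\bar f_t(x)\big)^2.
\]

\begin{lemma}[\citealp{RV16,BDKP15}]\label{lem:info}
For every prior and every policy, $\E\sum_{t=1}^T v_t(X_t)\le\frac12\log|\N|$.
\end{lemma}

The short proof is recalled in Appendix~\ref{app:info}. It remains to find, whenever the comparator is expected to beat the player, an affordable action at which $v_t$ is large.

\section{Leveraging the Helly Number: A Local-to-Global Lemma}\label{sec:l2g}

Suppose that we believe the loss to be a positive convex function $f$. We wish to refute an alternative $g$ that satisfies $g(y)\le0$ at some unknown action $y$. Convexity offers one kind of test. If an action $a$ is a convex combination of $y$ and of other actions at which $g\approx f$, then we get an upper bound on $g(a)$, and this bound may be well below $f(a)$.

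Consider a circle together with its center. If $f$ is constant, then taking $a$ to be the center works for every $y$ at once. If $f$ is much smaller at the center than on the circle, the same test reveals nothing. The only useful points may thus lie at higher and higher levels of $f$, and serve fewer and fewer values of $y$. The following lemma shows that a finite Helly number stops this process. Let
\[
M=4h^3(3h)^{d(d+1)h},\qquad\gamma=(8d^2+8)^{-(h+1)}.
\]

\begin{lemma}[Local-to-global lemma]\label{lem:l2g}
Let $f:\K\to\R$ be convex with $\inf_\X f>0$, and let $Y\subseteq\X$ be finite. There is a set $Q\subseteq\X$ with $|Q|\le M$ such that the following holds. If $g:\K\to\R$ is convex and $g(y)\le0$ for some $y\in Y$, then
\[
|g(q)-f(q)|>\gamma f(q)\qquad\text{for some }q\in Q.
\]
\end{lemma}

The discrepancy is proportional to $f(q)$. Hence a point of $Q$ that is expensive to play is also correspondingly informative.

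We need two tools. The first is a classical reformulation of the Helly number \citep{Hof79}. The \emph{core} of a finite sequence of points is
\[
\core(z_1,\dots,z_m)=\bigcap_{j=1}^m\conv\{z_i:i\ne j\}.
\]
Then for every set $S\subseteq\R^d$,
\begin{equation}\label{eq:core}
h(S)\le h\iff\text{the core of every sequence of more than $h$ points of $S$ meets $S$.}
\end{equation}
Indeed, if $m>h$ then any $h$ of the $m$ hulls share one of the points $z_i$, which gives the forward implication. Conversely, take a minimal family of convex sets $C_1,\dots,C_m$ with no common point in $S$, and choose $z_i\in S\cap\bigcap_{j\ne i}C_j$. The core of these points lies in $\bigcap_jC_j$, so it misses $S$.

The second tool covers a finite set by few symmetric pieces that are centered at actions. It is in the spirit of coverings by Macbeath regions \citep{BL88}, and its proof uses a barycentric spanner \citep{AK04}.

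\begin{lemma}\label{lem:cover}
Let $W\subseteq\X$ be finite and nonempty. There are at most $h$ points $a\in\X$, called \emph{anchors}, and for each of them a polytope $D_a=-D_a$ with at most $2d$ vertices, such that
\[
W\subseteq\bigcup_a(a+D_a)\qquad\text{and}\qquad a+d^{-2}D_a\subseteq\conv W\quad\text{for every anchor }a.
\]
\end{lemma}

\begin{proof}
Let $P=\conv W$. For $a\in\X\cap P$, say that $w\in W$ is \emph{near} $a$ if $a+(a-w)/d\in P$. Let $W_a$ consist of the points of $W$ that are not near $a$.

We claim that $a\notin\conv W_a$. Otherwise, by Carath\'eodory's theorem, $a$ is a convex combination of points of $W_a$ in which some $w$ has weight at least $1/(d+1)$. Then $a=(w+dq)/(d+1)$ for some $q\in P$, which says that $w$ is near $a$.

The sets $\conv W_a$ form a finite family of subsets of $P$, and by the claim they have no common point in $\X$. Hence some subfamily of at most $h$ of them has no common point in $\X$. Take the corresponding points $a$ as anchors. Every $w\in W$ is then near some anchor.

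Fix an anchor $a$, and let $V=\{w-a:w\text{ is near }a\}$. Among the bases of the span of $V$ that consist of vectors of $V$, choose one, $b_1,\dots,b_r$, whose parallelepiped has the largest volume. By Cramer's rule, every vector of $V$ has coordinates in $[-1,1]$ in this basis. So $V$ is contained in $D_a=d\cdot\conv\{0,\pm b_1,\dots,\pm b_r\}$. Finally, $a+b_i/d\in P$ by convexity, and $a-b_i/d\in P$ by nearness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:l2g}]
We may assume that $Y\neq\emptyset$. Put $\theta=1/(d^2+1)$ and $\eta_j=(\theta/8)^j$ for $j\ge0$, so that $\gamma=\eta_{h+1}$. We build a tree, each node of which contributes a few points to $Q$.

A node at depth $j\ge1$ consists of a convex region $U\subseteq\K$, a nonempty set $Y'\subseteq Y\cap U$, and points $z_1,\dots,z_{j-1}$ that are already in $Q$. Write $H=\{z_1,\dots,z_{j-1}\}$ and $s=\inf_{\X\cap U}f>0$. Every node will satisfy
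\begin{equation}\label{eq:gap}
f(z_i)\le(1-\eta_{j-1}/2)\,s\qquad\text{for all }i<j.
\end{equation}
The root has depth $1$, region $U=\K$ and $Y'=Y$.

\paragraph{Step 1: The points contributed by a node.}
Consider the lowest layer of actions in the region,
\[
L=\{x\in\X\cap U:f(x)\le(1+2\eta_j)s\}.
\]
Choose $z_j\in L$ with $f(z_j)\le(1+\eta_j)s$. For every nonempty $A\subseteq Y'$ such that $\conv(H\cup A)$ meets $L$, choose one point of the intersection. Together with $z_j$, these points form a finite set $W\subseteq L$. By construction, for every nonempty $A\subseteq Y'$,
\begin{equation}\label{eq:witness}
\conv(H\cup A)\cap W=\emptyset\quad\Longrightarrow\quad\conv(H\cup A)\cap L=\emptyset.
\end{equation}
Apply Lemma~\ref{lem:cover} to $W$. By Carath\'eodory's theorem, for each anchor $a$ there is a set $Q_a\subseteq W$ of at most $2d(d+1)$ points whose convex hull contains $a+d^{-2}D_a$. Add to $Q$ the point $z_j$, the anchors, and the sets $Q_a$. Since $d<h$, this adds at most $1+h+2hd(d+1)\le2h^3$ points.

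\paragraph{Step 2: The candidates settled by a node.}
For each anchor define
\[
P_a=\{y\in\R^d:\conv(H\cup\{y\})\text{ meets }a+D_a\}.
\]
Call $y\in Y'$ \emph{settled} if it lies in some $P_a$. We show that if $g$ is convex and $|g-f|\le\gamma f$ on $Q$, then $g(y)>0$ for every settled $y$.

Suppose instead that $g(y)\le0$, and take a point $p$ in $\conv(H\cup\{y\})\cap(a+D_a)$. By convexity and \eqref{eq:gap},
\[
g(p)\le(1+\gamma)(1-\eta_{j-1}/2)\,s.
\]
The point $p'=a-d^{-2}(p-a)$ lies in $a+d^{-2}D_a\subseteq\conv Q_a$, and $Q_a\subseteq L\cap Q$. Therefore $g(p')\le(1+\gamma)(1+2\eta_j)s$. Now $a=\theta p+(1-\theta)p'$ and $\theta\eta_{j-1}/2=4\eta_j$, so
\[
g(a)\le(1+\gamma)(1-2\eta_j)\,s<(1-\gamma)\,s.
\]
The last inequality uses $\gamma\le\eta_j$, which holds because the depth never exceeds $h+1$, as we show in Step~4. On the other hand, $a\in\X\cap\conv W\subseteq\X\cap U$, so $g(a)\ge(1-\gamma)f(a)\ge(1-\gamma)s$. This is a contradiction.

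\paragraph{Step 3: The children of a node.}
We first bound the complexity of $P_a$. If $\conv H$ meets $a+D_a$, then $P_a=\R^d$. Otherwise $y\in P_a$ if and only if $(y,1)$ belongs to the cone in $\R^{d+1}$ generated by the vectors $(v,1)$, for $v$ a vertex of $a+D_a$, and $-(z,1)$, for $z\in H$. At depth $j\le h+1$ there are at most $2d+h\le3h$ generators. Each facet of the cone is spanned by at most $d$ of them, and the linear span of the cone is cut out by at most $2d$ inequalities. Thus $P_a$ is an intersection of at most $(3h)^d+2d$ half-spaces.

Over all anchors we obtain $m<(3h)^{d+1}$ half-spaces. Partition the unsettled points of $Y'$ into classes, according to which of these half-spaces contain them. By the usual bound on the cells of a hyperplane arrangement, the number of classes is at most
\[
\sum_{i\le d}\binom mi\le(m+1)^d\le(3h)^{d(d+1)}.
\]

Let $A$ be a class. For each anchor $a$, one of the half-spaces defining $P_a$ contains no point of $A$, so $\conv A$ misses $P_a$. Since $\conv(H\cup A)$ is the union of the sets $\conv(H\cup\{y\})$ over $y\in\conv A$, it misses every $a+D_a$. It therefore misses $W$, and by \eqref{eq:witness} it misses $L$.

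For each class $A$, create a child with region $U\cap\conv(H\cup A)$, candidate set $A$, and points $z_1,\dots,z_j$. The infimum $s'$ of $f$ over the actions in this region is at least $(1+2\eta_j)s$. Hence for every $i\le j$,
\[
f(z_i)\le(1+\eta_j)s\le\frac{1+\eta_j}{1+2\eta_j}\,s'\le(1-\eta_j/2)\,s',
\]
which is \eqref{eq:gap} for the child.

\paragraph{Step 4: The depth is at most $h+1$.}
Suppose that there is a node at depth $h+2$, with points $z_1,\dots,z_{h+1}$. Let $A_j$ be the class through which the path to this node leaves depth $j$, and put
\[
C_j=\conv\big(\{z_1,\dots,z_{j-1}\}\cup A_j\big),\qquad j=1,\dots,h+1.
\]
The region at depth $i$ on the path is $U_i=\K\cap C_1\cap\dots\cap C_{i-1}$. The set $C_j$ contains $z_i$ for $i<j$ by definition. It also contains $z_i$ for $i>j$, because $z_i\in U_i$. Consequently
\[
\core(z_1,\dots,z_{h+1})\subseteq C_1\cap\dots\cap C_{h+1}=U_{h+2}.
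\]
By \eqref{eq:core}, the core contains a point $w\in\X$. Convexity gives $f(w)\le\max_if(z_i)$. By \eqref{eq:gap}, this is strictly smaller than the infimum of $f$ over $\X\cap U_{h+2}$, which is impossible.

\medskip
It follows that every $y\in Y$ is settled at some node, so Step~2 shows that $Q$ has the required property. The tree has at most $2(3h)^{d(d+1)h}$ nodes, and therefore $|Q|\le M$.
\end{proof}

\section{Algorithm for Bayesian Convex Bandits on Nonconvex Sets}\label{sec:algo}

The policy appears in Figure~\ref{fig:algo}. In each round it computes the expected advantage $\Delta_t$ of the comparator over the action that currently looks best. If this advantage is negligible, the policy plays that action. Otherwise it finds a scale $\eps_t$ that accounts for a logarithmic share of the advantage. It then uses Lemma~\ref{lem:l2g} to obtain points that expose every advantage of size at least $\eps_t$. Each such point is played with probability inversely proportional to its cost.

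\begin{figure}[t]
\begin{framed}
\noindent\textbf{Inputs:} a prior, and the set $\N$ of Lemma~\ref{lem:net}.

\smallskip
\noindent For $t=1,\dots,T$:
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item Compute $\alpha_t$, $\bar f_t$ and $g_{y,t}$ as in \eqref{eq:posterior}. Let $f^\star_t=\inf_\X\bar f_t$, and choose $x^\star_t\in\X$ with $\bar f_t(x_t^\star)\le f_t^\star+1/T$.
\item Let $G_t(y)=\max\{0,f_t^\star-g_{y,t}(y)\}$ and $\Delta_t=\sum_y\alpha_t(y)G_t(y)$. If $\Delta_t\le2/T$, play $x_t^\star$ and go to the next round.
\item Choose $\eps_t\in[\Delta_t/2,1]$ such that
\begin{equation}\label{eq:scale}
\eps_t\cdot\alpha_t\{y:G_t(y)\ge\eps_t\}\ge\frac{\Delta_t}{2\log T}.
\end{equation}
\item Apply Lemma~\ref{lem:l2g} to the function $\phi_t=\bar f_t-f_t^\star+\eps_t$ and to $Y=\N$, obtaining a set $Q_t$.
\item Play each $q\in Q_t$ with probability $\Delta_t/(2M\phi_t(q))$, and play $x_t^\star$ with the remaining probability.
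\end{enumerate}
\end{framed}
\caption{A policy with $O(\sqrt T\log T)$ Bayesian regret on any compact set of finite Helly number.}\label{fig:algo}
\end{figure}

The policy is well defined. If \eqref{eq:scale} failed for every $\eps\in[\Delta_t/2,1]$, then, since $\Delta_t/2>1/T$, we would have
\[
\Delta_t=\int_0^1\alpha_t\{G_t\ge\eps\}\,d\eps<\frac{\Delta_t}2+\frac{\Delta_t}{2\log T}\int_{1/T}^1\frac{d\eps}\eps=\Delta_t.
\]
Moreover $\phi_t\ge\eps_t\ge\Delta_t/2$ on $\X$, so each point of $Q_t$ is assigned probability at most $1/M$.

\begin{theorem}\label{thm:algo}
For every prior and every $T\ge2$, the Bayesian regret of the policy in Figure~\ref{fig:algo} is at most
\[
3+\frac3\gamma\sqrt{\tfrac12\,M\,T\log T\,\log|\N|}.
\]
\end{theorem}

\begin{proof}
We compare regret with information one round at a time. The two lemmas below are proved in Section~\ref{sec:remaining}. The first says that exploration adds at most half of the expected advantage to the regret.

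\begin{lemma}\label{lem:regret}
In every round, $\E_t[F_t(X_t)-F_t(X^\star)]\le\frac32\Delta_t+\frac1T$.
\end{lemma}

The second says that this much exploration is enough to learn something.

\begin{lemma}\label{lem:gain}
If $\Delta_t>2/T$, then $\E_t[v_t(X_t)]\ge\gamma^2\Delta_t^2/(4M\log T)$.
\end{lemma}

When $\Delta_t\le2/T$ the policy plays $x_t^\star$, and the regret of the round is at most $\Delta_t+1/T\le3/T$. Combining this with the two lemmas, in all cases
\[
\E_t[F_t(X_t)-F_t(X^\star)]\le\frac3T+\frac3\gamma\sqrt{M\log T\cdot\E_t[v_t(X_t)]}.
\]
Sum over $t$, take expectations, and apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:info}.
\end{proof}

Lemma~\ref{lem:net} gives $\log|\N|\le h\log h+dh\log(5d^2T)$, and both $M$ and $1/\gamma$ are at most $h^{O(d^2h)}$. Theorems~\ref{thm:duality} and~\ref{thm:algo} therefore prove Theorem~\ref{thm:main}(i).

\subsection{Remaining Proofs}\label{sec:remaining}

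We drop the round index in the first two proofs.

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Given the history, the action is independent of the losses and of the comparator. The expected loss of the comparator is $\sum_y\alpha(y)g_y(y)\ge f^\star-\Delta$. Since $\bar f-f^\star\le\phi$, the expected loss of the player is at most
\[
f^\star+\frac1T+\sum_{q\in Q}\frac{\Delta}{2M\phi(q)}\,\phi(q)\le f^\star+\frac1T+\frac\Delta2,
\]
where the sum is absent if $\Delta\le2/T$. Subtracting gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $y$ satisfy $G(y)\ge\eps$. The convex function $g_y-f^\star+\eps$ is nonpositive at $y$, and it differs from $\phi$ by $g_y-\bar f$. By Lemma~\ref{lem:l2g}, there is a point $q\in Q$ with $|g_y(q)-\bar f(q)|>\gamma\phi(q)$. Keeping only the contribution of this point, we obtain
\[
\E_t\big[(g_y(X_t)-\bar f(X_t))^2\big]\ge\frac{\Delta}{2M\phi(q)}\,\gamma^2\phi(q)^2\ge\frac{\gamma^2\Delta\,\eps}{2M}.
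\]
Multiply by $\alpha(y)$, sum over all such $y$, and use \eqref{eq:scale}.
\end{proof}

Finally we prove the discretization lemma, which uses the same two tools as Lemma~\ref{lem:l2g}.

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Say that $z\in\X$ \emph{serves} $y\in\X$ if $z\in(1-\delta)y+\delta\K$. In that case $f(z)\le f(y)+\delta$ for every convex $f:\K\to[0,1]$. Let $b=\lfloor h(5d^2/\delta)^d\rfloor$. It suffices to serve every \emph{finite} set $Y\subseteq\X$ with $b^h$ points. Indeed, for each $y$, the tuples in the compact space $\X^{b^h}$ that contain a point serving $y$ form a closed set. These closed sets then have the finite intersection property, so one tuple serves all of $\X$.

Let $W\subseteq\X$ be finite and nonempty, and apply Lemma~\ref{lem:cover}. By the standard volume argument, $a+D_a$ is covered by at most $(1+4d^2/\delta)^d$ translates of $\frac{\delta}{2d^2}D_a$. So $W$ can be partitioned into at most $b$ parts, such that each part $W'$ has an anchor $a\in\X$ with
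\begin{equation}\label{eq:room}
a+\delta^{-1}(\conv W'-\conv W')\subseteq a+d^{-2}D_a\subseteq\conv W.
\end{equation}
Starting from $Y$, repeat this partition $h$ times. We get at most $b^h$ final parts, and we show that a single point serves each of them.

Let $Y=Y_1\supseteq\dots\supseteq Y_{h+1}$ be the chain that leads to a final part. For $j\le h$, let $a_j\in\X\cap\conv Y_j$ be the anchor of $Y_{j+1}$, and let $a_{h+1}$ be any point of $Y_{h+1}$. By \eqref{eq:core}, there is a point $z\in\X$ in the core of $a_1,\dots,a_{h+1}$. Let $\Lambda$ be the convex set of probability vectors $\lambda$ with $z=\sum_i\lambda_ia_i$, and write $\beta_j(\lambda)=\lambda_1+\dots+\lambda_j$.

We claim that $\beta_j(\lambda)=\delta$ for some $\lambda\in\Lambda$ and some $j\le h$. If not, then by convexity each function $\beta_j-\delta$ has a constant nonzero sign on $\Lambda$. Since $\beta_0=0$ and $\beta_{h+1}=1$, there is a first index $j\ge1$ at which the sign is positive. Then $\lambda_j>0$ throughout $\Lambda$, which is impossible because $z$ lies in the core.

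By the claim, $z=\delta u+(1-\delta)p$, where $u\in\conv\{a_1,\dots,a_j\}$ and $p\in\conv\{a_{j+1},\dots,a_{h+1}\}\subseteq\conv Y_{j+1}$. Let $y\in Y_{h+1}$, and put $v=(1-\delta)(p-y)/\delta$. For each $i\le j$, both $p$ and $y$ lie in $\conv Y_{i+1}$, so \eqref{eq:room} gives $a_i+v\in\K$. Hence $u+v\in\K$, and $z=(1-\delta)y+\delta(u+v)$ serves $y$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Large Holes Force Linear Regret}

For discrete sets, the Helly number equals the size of the largest hole \citep{Hof79}. For closed sets, \citet{CD16} compare it with the number of faces of maximal $S$-free convex sets. We need the following variant.

\begin{lemma}\label{lem:holes}
Let $S\subseteq\R^d$ be closed. Every hole of $S$ has at most $h(S)$ points. Conversely, if $h(S)\ge n\ge d+2$, then $S$ has a hole with at least $n/d$ points.
\end{lemma}

\begin{proof}
The core of a hole misses $S$, so the first statement follows from \eqref{eq:core}. For the second, \eqref{eq:core} provides a set $Z\subseteq S$ of at least $n$ points whose core $D$ misses $S$.

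The hull of any $d+1$ points of $Z$ meets $D$. To see this, consider that hull together with the hulls that define $D$. Any $d+1$ of these sets share a point of $Z$, so Helly's theorem in $\R^d$ applies. In particular $D$ is nonempty, and a convex set that misses $D$ contains at most $d$ points of $Z$.

Let $\varphi(x)=\dist(x,D)^2+\kappa|x|^2$, which is differentiable and strictly convex. Since $D$ is compact and $S$ is closed, we can choose $\kappa>0$ so small that $\max_D\varphi<\min_{S\cap\conv Z}\varphi$. Start with $Z_0=Z$, $P_0=\conv Z$ and $S_0=S\cap P_0$. As long as $Z_{j-1}\neq\emptyset$, let $p_j$ minimize $\varphi$ on $S_{j-1}$, put $\ell_j(x)=\langle\nabla\varphi(p_j),x-p_j\rangle$, and define
\begin{gather*}
Z_j=\{z\in Z_{j-1}:\ell_j(z)<0\},\qquad
P_j=\conv(\{p_1,\dots,p_j\}\cup Z_j),\\
S_j=(S\cap P_j)\setminus\{p_1,\dots,p_j\}.
\end{gather*}
The sets $P_j$ and $S_j$ decrease, so the values $\varphi(p_j)$ are nondecreasing. Also $Z_j\subseteq S_j$.

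We check by induction that $S_j$ is compact, so that the minimizers exist. Strict convexity gives $\ell_j(p_i)<0$ for $i<j$, and hence $\ell_j<0$ on $P_j\setminus\{p_j\}$. Since $P_j$ is a polytope, $\varphi<\varphi(p_j)$ on a punctured neighborhood of $p_j$ in $P_j$. But $\varphi\ge\varphi(p_j)$ on $S_{j-1}$. So $p_j$ is an isolated point of the compact set $S_{j-1}\cap P_j$, and removing it leaves the compact set $S_j$.

On the set $\{\ell_j\ge0\}$ we have $\varphi\ge\varphi(p_j)$, so this set misses $D$, and $|Z_j|\ge|Z_{j-1}|-d$. The process therefore yields $k\ge n/d$ points $p_1,\dots,p_k$. They all lie in each $P_j$, so $\ell_j$ shows that $p_j$ is a vertex of their hull. Any other point of $S$ in this hull would belong to $S_k$, and by strict convexity it would have $\varphi<\varphi(p_k)$. This contradicts the choice of $p_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
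By Lemma~\ref{lem:holes}, $S$ has holes of arbitrarily large size $N$. Let $C$ be the hull of such a hole, so that the actions are its $N$ vertices. Choose a vertex uniformly at random. In every round, use the largest convex function on $C$ that equals $0$ at this vertex and $1$ at the others. The player observes only the value $1$ until she hits the chosen vertex, and this happens with probability at most $T/N$. Her regret is thus at least $T(1-T/N)$. Let $N\to\infty$.
\end{proof}

\subsection{The Dependence on the Helly Number Is Exponential}

The example is a ternary tree. Small obstacles between sibling subtrees confine every hole to the vicinity of one path, which keeps the Helly number linear in the depth. The obstacles reveal almost nothing about the location of a good leaf, provided that the loss doubles from one generation to the next. Since the number of nodes triples, the cost of searching the leaves grows exponentially.

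\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $v_1,v_2,v_3\in\R^2$ be unit vectors that sum to zero, and let $r>0$ be small. A \emph{node} is a word $\tau$ over $\{1,2,3\}$ of length $|\tau|\le n$, and a \emph{leaf} is a word of length $n$. Put $x_\tau=\sum_{k\le|\tau|}r^{k-1}v_{\tau_k}$. For a leaf $\sigma$, let $y_\sigma=(x_\sigma,|x_\sigma|^2)\in\R^3$. Let $K_\tau$ be the convex hull of the points $y_\sigma$ such that $\sigma$ extends $\tau$. For $|\tau|<n$ and $i\ne j$, call $\frac12(K_{\tau i}+K_{\tau j})$ a \emph{wall} of $\tau$, of depth $|\tau|$. The set $\X$ consists of all the walls and all the points $y_\sigma$.

\paragraph{Step 1: The Helly number.}
Let $Z\subseteq\X$ be a finite set whose core misses $\X$. By Radon's theorem, any five points of $Z$ split into two parts whose hulls intersect, and a point of the intersection lies in the core of $Z$. Hence no wall contains five points of $Z$. Nor can two siblings $K_{\tau i}$ and $K_{\tau j}$ each contain five points, since the midpoint of the two Radon points would lie both in the core and in a wall.

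So the three walls of a node hold at most $12$ points of $Z$, and two of its three subtrees hold at most $4$ points each. Descending into the third subtree at every node, we get $|Z|\le20n+1$. By \eqref{eq:core}, $h(\X)\le20n+1$.

\paragraph{Step 2: The functions.}
For a node $\omega=\tau i$, let $e_\omega$ be the affine function on $\R^3$ that satisfies
\[
e_\omega(x,|x|^2)=\tfrac13\big(1+2\langle v_i,u\rangle\big)-\sqrt r\,|u|^2,\qquad\text{where }u=r^{-|\tau|}(x-x_\tau).
\]
If $\sigma$ extends $\tau j$, then $u=v_j+O(r)$ at $x=x_\sigma$. If $\sigma$ does not extend $\tau$, then $|u|\ge1/r$ for small $r$. Consequently, as $r\to0$,
\[
e_\omega(y_\sigma)\longrightarrow
\begin{cases}
1&\text{if $\sigma$ extends $\omega$,}\\
0&\text{if $\sigma$ extends a sibling of $\omega$,}\\
-\infty&\text{otherwise.}
\end{cases}
\]
A wall $\frac12(K_{\tau i}+K_{\tau j})$ is the convex hull of finitely many midpoints of pairs of leaves. On this wall, therefore, $e_\omega$ tends uniformly to $1$ if $\omega$ is a prefix of $\tau$, to $\frac12$ if $\omega\in\{\tau i,\tau j\}$, and to $0$ or $-\infty$ in all other cases. (A word counts as a prefix of itself.) Define convex functions
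\[
f=\max\Big\{0,\ \max_\omega2^{|\omega|}e_\omega\Big\},\qquad
g_\sigma=\max\Big\{0,\ \max_{\omega\text{ not a prefix of }\sigma}2^{|\omega|}e_\omega\Big\},
\]
where $\omega$ ranges over nonempty words. At least one of $\tau i$ and $\tau j$ is not a prefix of $\sigma$. So for $\zeta=3^{-n}/4$ we can fix $r$ so small that, up to an additive error of at most $\zeta$:
\begin{itemize}[nosep]
\item $f$ and every $g_\sigma$ equal $2^k$ on all walls of depth $k$;
\item $f$ equals $2^n$ at all leaves;
\item $g_\sigma$ equals $0$ at $y_\sigma$, and $2^n$ at all other leaves.
\end{itemize}
All these functions map $\K$, which is the hull of the leaves, into $[0,2^{n+1}]$.

\paragraph{Step 3: The regret.}
Let $p=\frac18\sqrt{6^n/T}\le\frac18$ and $\eps=p/2^{n+2}$. For $g$ equal to $f$ or to some $g_\sigma$, \emph{environment} $g$ draws its losses independently in each round, as follows. Let $\xi$ be uniform on $[0,1]$. With probability $1-p$ the loss is the constant function $\xi$, and with probability $p$ it is $g/2^{n+2}+\xi/2$. The losses are convex with values in $[0,1]$, and their mean is $\eps g$ plus a constant.

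The loss observed at $x$ has density $1-p+2p\mathbf 1_{[s,s+1/2]}$ on $[0,1]$, where $s=g(x)/2^{n+2}\in[0,\frac12]$. These densities are at least $\frac12$. Hence the $\chi^2$ divergence between two of them, and so also their Kullback--Leibler divergence, is at most $16p^2|s-s'|$.

Suppose that some strategy has regret at most $\eps T/8$ against every loss sequence. Let $T_\sigma$ be the number of times it plays $y_\sigma$. In environment $f$, each leaf is suboptimal by at least $2^{n-1}\eps$, so $\sum_\sigma\E_fT_\sigma\le T/2^{n+2}$. Choose a leaf $\sigma$ with $\E_fT_\sigma\le T/(4\cdot6^n)$. At every action other than $y_\sigma$ we have $|f-g_\sigma|\le2\zeta$. By the chain rule, the divergence between the laws of the whole game in environments $f$ and $g_\sigma$ is at most
\[
8p^2\,\E_fT_\sigma+16p^2\,\frac{2\zeta}{2^{n+2}}\,T\le\frac{4p^2T}{6^n}=\frac1{16}.
\]
Pinsker's inequality gives $\E_{g_\sigma}T_\sigma\le\E_fT_\sigma+T/4\le T/2$. In environment $g_\sigma$, every action other than $y_\sigma$ is suboptimal by at least $\eps/2$. The expected regret there is at least $\eps T/4$, a contradiction. Hence $R_T(\X)\ge\eps T/8=2^{-8}(3/2)^{n/2}\sqrt T$.
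\end{proof}

\section{Discussion and Open Problems}\label{sec:disc}

We have shown that $\sqrt T$ regret for convex losses does not depend on convexity of the action set. The only obstruction is the evident one, namely a large set of unrelated arms that a convex constraint can isolate.

Two logarithmic gaps remain. Our bound grows like $\sqrt T\log T$, whereas the correct order on the interval is $\sqrt{T\log T}$. The extra factor comes from the choice of a single scale in \eqref{eq:scale}, and we do not know whether it can be removed on all sets of finite Helly number. The second gap is between $2^{\Omega(h)}$ and $2^{O(h\log h)}$. Our example needs three dimensions, and it is possible that in the plane the dependence on $h$ is polynomial.

The dichotomy concerns the worst case over convex constraints. A single compact set of infinite Helly number may have sublinear regret, because the boundedness of the losses limits what can be hidden in a hole that lies deep inside $\K$. It would be interesting to find a scale-sensitive Helly number that determines $R_T(\X)$ for each such set.

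Finally, our strategy is obtained by duality and is not efficient. Is there an algorithm with the same rate whose running time is polynomial in $T$ for fixed $d$ and $h$, given an oracle that finds a point of $\X$ in a specified polytope?

\begin{thebibliography}{99}

\bibitem[Ambrus et~al.(2024)]{ABFJN24}
G.~Ambrus, M.~Balko, N.~Frankl, A.~Jung, and M.~Nasz\'odi.
On Helly numbers of exponential lattices.
\emph{European Journal of Combinatorics}, 116, 2024.

\bibitem[Averkov and Weismantel(2012)]{AW12}
G.~Averkov and R.~Weismantel.
Transversal numbers over subsets of linear spaces.
\emph{Advances in Geometry}, 12, 2012.

\bibitem[Awerbuch and Kleinberg(2004)]{AK04}
B.~Awerbuch and R.~Kleinberg.
Adaptive routing with end-to-end feedback: distributed learning and geometric approaches.
In \emph{STOC}, 2004.

\bibitem[Bakhtiari et~al.(2026)]{BJLR26}
A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff.
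Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret.
arXiv:2611.33531, 2026.

\bibitem[B\'ar\'any and Larman(1988)]{BL88}
I.~B\'ar\'any and D.~G. Larman.
Convex bodies, economic cap coverings, random polytopes.
\emph{Mathematika}, 35, 1988.

\bibitem[Basu et~al.(2017)]{BCCWW17}
A.~Basu, M.~Conforti, G.~Cornu\'ejols, R.~Weismantel, and S.~Weltge.
Optimality certificates for convex minimization and Helly numbers.
\emph{Operations Research Letters}, 45, 2017.

\bibitem[Basu and Oertel(2017)]{BO17}
A.~Basu and T.~Oertel.
Centerpoints: a link between optimization and convex geometry.
\emph{SIAM Journal on Optimization}, 27, 2017.

\bibitem[Bubeck et~al.(2015)]{BDKP15}
S.~Bubeck, O.~Dekel, T.~Koren, and Y.~Peres.
Bandit convex optimization: $\sqrt T$ regret in one dimension.
In \emph{COLT}, 2015. arXiv:1502.06398.

\bibitem[Bubeck and Eldan(2016)]{BE16}
S.~Bubeck and R.~Eldan.
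Multi-scale exploration of convex functions and bandit convex optimization.
In \emph{COLT}, 2016.

\bibitem[Bubeck et~al.(2017)]{BEL17}
S.~Bubeck, R.~Eldan, and Y.~T. Lee.
Kernel-based methods for bandit convex optimization.
In \emph{STOC}, 2017.

\bibitem[Conforti and Di~Summa(2016)]{CD16}
M.~Conforti and M.~Di~Summa.
Maximal $S$-free convex sets and the Helly number.
\emph{SIAM Journal on Discrete Mathematics}, 30, 2016.

\bibitem[Doignon(1973)]{Doi73}
J.-P. Doignon.
Convexity in cristallographical lattices.
\emph{Journal of Geometry}, 3, 1973.

\bibitem[Flaxman et~al.(2005)]{FKM05}
A.~Flaxman, A.~Kalai, and H.~B. McMahan.
Online convex optimization in the bandit setting: gradient descent without a gradient.
In \emph{SODA}, 2005.

\bibitem[Hazan and Li(2016)]{HL16}
E.~Hazan and Y.~Li.
An optimal algorithm for bandit convex optimization.
arXiv:1603.04350, 2016.

\bibitem[He and Zhang(2026)]{HZ26}
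L.~He and L.~Zhang.
Efficient algorithms for bandit convex optimization on general convex bodies.
arXiv:2612.04942, 2026.

\bibitem[Hoffman(1979)]{Hof79}
A.~J. Hoffman.
Binding constraints and Helly numbers.
\emph{Annals of the New York Academy of Sciences}, 319, 1979.

\bibitem[Kleinberg(2004)]{Kle04}
R.~Kleinberg.
Nearly tight bounds for the continuum-armed bandit problem.
In \emph{NIPS}, 2004.

\bibitem[Larson et~al.(2021)]{LLPW21}
J.~Larson, S.~Leyffer, P.~Palkar, and S.~M. Wild.
A method for convex black-box integer global optimization.
\emph{Journal of Global Optimization}, 2021. arXiv:1903.11366.

\bibitem[Lattimore(2020)]{Lat20}
T.~Lattimore.
Improved regret for zeroth-order adversarial bandit convex optimisation.
arXiv:2006.00475, 2020.

\bibitem[Russo and Van~Roy(2016)]{RV16}
D.~Russo and B.~Van~Roy.
An information-theoretic analysis of Thompson sampling.
\emph{Journal of Machine Learning Research}, 17, 2016.

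\bibitem[Sion(1958)]{Sio58}
M.~Sion.
On general minimax theorems.
\emph{Pacific Journal of Mathematics}, 8, 1958.

\bibitem[Veselov et~al.(2020)]{VGZC20}
S.~I. Veselov, D.~V. Gribanov, N.~Yu. Zolotykh, and A.~Yu. Chirkov.
A polynomial algorithm for minimizing discrete convic functions in fixed dimension.
\emph{Discrete Applied Mathematics}, 283, 2020.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:duality}}\label{app:duality}

We use the following case of the minimax theorem of \citet{Sio58}. Let $A$ and $A'$ be convex subsets of topological vector spaces, with $A'$ compact. If $u:A\times A'\to\R$ is affine and continuous in each variable separately, then $\inf_A\sup_{A'}u=\sup_{A'}\inf_Au$.

Each policy $\rho$ defines a function on $\Omega$,
\[
r_\rho(f_1,\dots,f_T,y)=\E\sum_{t=1}^T\big(f_t(X_t)-f_t(y)\big).
\]
For each $y$, this is a polynomial in the values of the losses at finitely many points. Hence $r_\rho$ is continuous on the compact Hausdorff space $\Omega$.

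Let $A$ be the convex hull of the functions $r_\rho$ in the space of continuous functions on $\Omega$. Let $A'$ be the set of priors, which is compact in the weak-$*$ topology, and let $u(r,\mu)=\int r\,d\mu$. The hypothesis says that $\sup_{A'}\inf_Au\le B$. So for every $\kappa>0$, some finite mixture of the functions $r_\rho$ is at most $B+\kappa$ everywhere on $\Omega$.

The player draws a policy from this mixture before the game starts. Against every loss sequence, her regret relative to $\N$ is at most $B+\kappa$. By Lemma~\ref{lem:net}, her regret relative to $\X$ is at most $B+\kappa+1$. Letting $\kappa\to0$ proves the theorem. \qed

\section{The Information Bound}\label{app:info}

We prove Lemma~\ref{lem:info}. Condition on the history before round $t$. The action $X_t$ is then independent of $X^\star$. Given $X_t=x$, the observed bit has mean $\bar f_t(x)$. Given also $X^\star=y$, it has mean $g_{y,t}(x)$. The mutual information between $X^\star$ and the action and bit of round $t$ is therefore
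\[
\E_t\sum_y\alpha_t(y)\,\mathrm{KL}\big(\mathrm{Ber}(g_{y,t}(X_t))\,\big\|\,\mathrm{Ber}(\bar f_t(X_t))\big)\ge2\,\E_t[v_t(X_t)],
\]
by Pinsker's inequality. By the chain rule, the expectations of the left-hand sides sum to the mutual information between $X^\star$ and the entire history. This is at most the entropy of $X^\star$, which is at most $\log|\N|$. \qed

\end{document}
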